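\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Alg}{\texttt{DBN-UCRL}}
\newcommand{\EVI}{\texttt{EVI}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\Sin}{\mathcal S_{\mathrm{in}}}
\newcommand{\Sout}{\mathcal S_{\mathrm{out}}}
\newcommand{\kR}{\mathfrak R}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\tO}{\widetilde O}

\title{Non-Local Exploration in Cartesian Products of Average-Reward MDPs:\\
Tight Regret Bounds for DBN-UCRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
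We study regret minimization in a Cartesian product of $m$ average-reward MDPs. Talebi, Jonsson and Maillard (2021) state that the regret of their algorithm \Alg\ in such a product is bounded in terms of the base MDPs alone. We show that, for the algorithm specified by their pseudo-code, no sublinear bound of this kind holds. In a product of three base MDPs, each with at most $8$ states, $2$ actions and diameter $8$, the regret is linear up to a time proportional to the global diameter $D$, which can be arbitrarily large. We then determine the correct rate. If base MDP $i$ has diameter $D_i$ and $\Gamma_i$ nonzero transition probabilities, the leading term is $\frac1m\sqrt{\sum_iD_i}\,\sum_j\sqrt{\Gamma_jT}$ up to logarithms, and it is attained by ergodic products. Both lower bounds arise because the planner spends its uncertainty about one factor on the dynamics of another. Adding linear constraints to the planner removes $D$ and lowers the leading term to $\frac1m\sum_i\sqrt{D_i\Gamma_iT}$.
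\end{abstract}

\section{INTRODUCTION}

An agent in reinforcement learning (RL) has to collect reward in a Markov decision process (MDP) whose parameters it does not know. A standard strategy is optimism: keep a confidence set for the parameters, and act as if its most favorable member were true. In a factored MDP (FMDP) the state is a tuple, and each coordinate evolves according to a small table. The tables can be estimated separately, but their confidence sets must be combined before the agent can plan.

The simplest FMDPs are Cartesian products, in which $m$ base MDPs run side by side and their rewards are averaged. One would like an algorithm designed for general FMDPs to be \emph{local} here, meaning that its regret is controlled by the sizes and diameters of the base MDPs. This is a strong requirement, since the diameter of a product is not bounded by any function of those quantities. \citet[Theorem~2]{talebi} state that \Alg\ is local, and present this as one of their two main results.

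In this paper we show that it is not, and we find the bound that does hold. The algorithm combines its confidence sets by multiplying the endpoints of intervals. This gives the tightest possible entrywise description of the plausible joint kernels, and is still enough to cause linear regret.

\paragraph{Related Work.}
Regret bounds for FMDPs begin with \citet{osband}, and were extended to the average-reward setting by \citet{xu}, \citet{talebi} and \citet{rosenberg}. Lower bounds appear in \citet{xu}, \citet{tian}, \citet{chen} and \citet{rosenberg}. These hold for all algorithms, so they cannot contradict locality: a learner may always run one tabular algorithm per base MDP. Our lower bounds concern \Alg\ itself. We know of no earlier counterexample to its product bound.

Our first example builds on two known observations. \citet{xu} note that a product of periodic MDPs can have infinite diameter. \citet{fruit18} show that UCRL2 \citep{jaksch} can suffer linear regret by chasing states that it cannot reach, whose parameters therefore stay unknown. That mechanism is absent in a product, where every parameter can be sampled at will. The new difficulty is to make the algorithm \emph{decline} to sample a parameter, forever, while chasing a state that is attractive only because of this parameter.

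In robust planning it is known that multiplying intervals admits spurious kernels, and tighter relaxations have been proposed \citep{mathiesen,schnitzer}. We quantify the effect on regret. Our upper bounds use the total-variance technique of \citet{azar} and \citet{fruit20}; see \citet{zamir} for optimal variance-dependent bounds in tabular MDPs.

\paragraph{Outline and Contributions.}
Sections~\ref{sec:model} and~\ref{sec:algo} recall the setting and the algorithm. Section~\ref{sec:results} contains four results. Theorem~\ref{thm:linear} gives linear regret in a product of three small MDPs. Theorem~\ref{thm:ergodic} shows that locality also fails in the $\sqrt T$ term for ergodic products, where the diameter of one base MDP multiplies the size of another. Theorem~\ref{thm:upper} is an upper bound that matches both. Theorem~\ref{thm:repair} restores locality through a change that applies to any structure. Proofs are in the appendix.

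\paragraph{Notations.}
For a distribution $q$ and a function $f$, we write $qf=\sum_yq(y)f(y)$ and $\spn(f)=\max f-\min f$. We set $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $\Lambda=\log(\log(T)/\delta)$. The notation $\tO$ hides factors polylogarithmic in $T$, $1/\delta$ and the number of parameters of the FMDP.

\section{PROBLEM FORMULATION}\label{sec:model}

\paragraph{Factored MDPs and Cartesian Products.}
An FMDP has state space $\cS=\prod_{i=1}^m\cS_i$, a factored state-action space $\cX=\cS\times\cA$, and known scopes $Z_1,\dots,Z_m$. Its transitions and mean rewards are
\[
P(y|x)=\prod_{i=1}^mP_i\big(y_i\,\big|\,x[Z_i]\big),\qquad \mu(x)=\frac1m\sum_{i=1}^m\mu_i\big(x[Z_i]\big),
\]
where $x[Z_i]$ is the restriction of $x$ to $Z_i$. The $m$ reward components lie in $[0,1]$ and are observed separately. We call an element of $\cX[Z_i]$ a \emph{row} of factor $i$. Let $S_i=|\cS_i|$, let $K_{i,x}$ be the support size of $P_i(\cdot|x)$, and let $\Gamma_i=\sum_{x\in\cX[Z_i]}K_{i,x}$.

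The FMDP is a \emph{Cartesian product} of base MDPs $M_1,\dots,M_m$ if $\cA=\prod_i\cA_i$ and $\cX[Z_i]=\cS_i\times\cA_i$. Base MDPs are always communicating, and $A_i=|\cA_i|$. The diameter of an MDP is the maximum, over pairs of states, of the least expected time to travel from one to the other. We write $D$ for the diameter of the FMDP, and $D_i$ for that of $M_i$ (with $D_i=1$ if $S_i=1$).

\paragraph{Regret.}
In a communicating FMDP, and in any Cartesian product, the optimal gain $g^\star$ does not depend on the initial state. The regret is $\kR(T)=Tg^\star-\sum_{t\le T}r_t$, where $r_t$ is the average of the reward components at time $t$. We write $h^\star$ for an optimal bias function.

The product bound of \citet[Theorem~2]{talebi} is expressed through local diameters of the base MDPs, which are at most $D_i$. For fixed $m$ it implies that, with probability $1-\delta$,
\begin{equation}\label{eq:claim}
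\kR(T)=O\Big(\sum_iD_i\sqrt{\Gamma_iT\Lambda}+\sum_iD_iS_iA_i\,\Lambda\log T\Big).
\end{equation}

\section{THE \Alg\ ALGORITHM}\label{sec:algo}

\subsection{Confidence Sets}
Consider a row $x$ of factor $i$ with $N\ge2$ samples and empirical distribution $\hat p$. Let
\[
\zeta=\frac{\beta_N(\delta_i)}N,\qquad
\beta_N(\delta)=1.12\log\frac{\log(N)\log(1.12N)}{\delta\log^2(1.12)},\qquad
\delta_i=\frac{\delta}{2mS_i|\cX[Z_i]|}.
\]
The confidence set $\cC_i(x)$ consists of the distributions $q$ on $\cS_i$ such that
\begin{equation}\label{eq:interval}
|\hat p(y)-q(y)|\le\sqrt{2q(y)(1-q(y))\zeta}+\zeta/3\qquad\text{for all }y\in\cS_i .
\end{equation}
The optimistic reward of the row is $\min\{1,\hat\mu+\sqrt{2\hat\sigma^2\zeta^r}+7\zeta^r/3\}$. Here $\hat\mu$ and $\hat\sigma^2$ are the empirical mean and variance, and $\zeta^r=\beta_N(2S_i\delta_i)/N$. Since $\beta_1$ is undefined, rows with $N\le1$ get trivial confidence sets ($\zeta=\zeta^r=\infty$). Let $\delta'$ be the probability that some confidence set ever misses the truth; \citet[Lemma~5]{talebi} give $\delta'\le2\delta$.

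\subsection{Planning}
Let $P_i^+(y|x)$ and $P_i^-(y|x)$ be the largest and smallest values of $q(y)$ over $q\in\cC_i(x)$. For $x\in\cX$, put $P^\pm(y|x)=\prod_iP_i^\pm(y_i|x[Z_i])$. Define the \emph{product set} and the \emph{box} by
\begin{align*}
\cP(x)&=\big\{q_1\otimes\dots\otimes q_m:\ q_i\in\cC_i(x[Z_i])\big\},\\
\cB(x)&=\big\{\text{distributions }q\text{ on }\cS:\ P^-(\cdot|x)\le q\le P^+(\cdot|x)\big\}\ \supseteq\ \cP(x).
\end{align*}
The subroutine \texttt{InnerMax} \citep[Algorithm~3]{talebi} starts from $P^-$ and distributes the remaining mass, up to $P^+$, in decreasing order of a given function $u$. This is the greedy procedure of \citet{givan}, and it maximizes $qu$ over $\cB(x)$.\footnote{We correct two evident misprints: the loop test has ``$>1$'' for ``$<1$'', and the update has an outer $\max$ for a $\min$. Read literally, the routine returns $P^-$, which is not a distribution.} With $\tilde\mu$ the average of the optimistic rewards, extended value iteration (\EVI) repeatedly applies
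\[
\mathcal Lu(s)=\max_a\Big\{\tilde\mu(s,a)+\max_{q\in\cB(s,a)}qu\Big\},
\]
starting from $u=0$.

The algorithm runs in episodes. At the start $t_k$ of episode $k$, it runs \EVI\ until $\spn(\mathcal Lu-u)\le1/\sqrt{t_k}$; like its authors, we take for granted that this happens. It follows a policy greedy for $u$, with arbitrary tie-breaking, until the count of some row doubles or goes from $0$ to $1$. Hence $t_{k+1}\le2t_k+|\cX[Z_1]|$, and the number of episodes up to time $T$ is at most $\bar K=O(\sum_i|\cX[Z_i]|\log T)$.

\section{\Alg: REGRET ANALYSIS}\label{sec:results}

\paragraph{An Illustrative Example.}
The proof of \eqref{eq:claim} needs the iterates of \EVI\ to be sums over base MDPs. A footnote in \citet[Appendix~D.2]{talebi} justifies this by asserting that the inner maximization returns a factored kernel. In fact a member of $\cB(x)$ need not even have plausible marginals.

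Suppose that one factor is known exactly and wins a prize with probability $1/4$. Suppose that another is an irrelevant coin, whose two outcomes have the interval $[\frac{1-\lambda}2,\frac{1+\lambda}2]$. Then the box contains a distribution that wins the prize with probability $(1+\lambda)/4$. To the planner, tossing a poorly known coin improves the odds in every other factor at once.

We turn this into a product $M^\rho$, with a parameter $\rho\in[0,1/2]$. A \emph{clock} has states $(\varphi,j)\in\{0,1\}\times[4]$. At each step its phase $\varphi$ flips and $j$ is redrawn uniformly. Its reward is $1/4$ in phase $0$, $5/8$ in the \emph{prize} state $(1,1)$, and $1/8$ in the other states of phase $1$.
\begin{itemize}
\item $M_1$ is a clock with two actions, \emph{free} and \emph{paid}.
\item $M_2$ is a clock with one action, whose phase fails to flip with probability $\rho$.
\item $M_3$ is a \emph{coin}. It has two states, a uniform next state, reward $1/4$, and a free and a paid action.
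\end{itemize}
A paid action lowers the reward of its base MDP by a constant $\gamma>0$ and has no other effect. The clocks start in opposite phases. Rewards are deterministic, and the optimal policy simply never pays.

\paragraph{Linear Regret.}
The algorithm nevertheless pays at a constant fraction of the steps.

\begin{theorem}[Linear regret in a Cartesian product]\label{thm:linear}
There are absolute constants $\gamma,c,C,\delta_0>0$ with the following property. The base MDPs of $M^\rho$ have diameter at most $8$, and for $\rho>0$ the product is communicating with $1/\rho\le D\le C/\rho$. For all $\delta\le\delta_0$ and
\[
C\log(1/\delta)\le T\le\frac1{100\rho},
\]
the regret of \Alg\ in $M^\rho$ is at least $cT$, both with probability at least $0.9$ and in expectation. For $\rho=0$ there is no upper limit on $T$.
\end{theorem}

Thus \eqref{eq:claim} fails, as does every sublinear bound in terms of $m$, $S_i$, $A_i$ and $D_i$. The mechanism is as follows. While the clocks are out of phase, one prize is drawn per step, and paying the coin appears to be worth $\lambda/8$. The algorithm therefore stops sampling this action when $\lambda$ is about $8\gamma$. If the clocks were in phase, two prizes would be drawn together, and the same payment would appear to be worth $\lambda/4>\gamma$. So the planner wants a clock to skip a beat. Its best hope is the least sampled action of $M_1$, which is the paid one, and trying that action reveals nothing about the coin.

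\paragraph{Regret Lower Bound for Ergodic Products.}
The previous example is nearly periodic. The next one is not, and it affects the leading term. A \emph{walker} is a simple random walk on $\mathbb Z_L$, with one action and reward $\frac12+\frac14\cos(2\pi z/L)$ in state $z$. A \emph{die} has $K$ states and a uniform next state. It has one free action of reward $1/2$, and $A-1$ paid actions of reward $1/2-\gamma$.

\begin{theorem}[Cross terms in the leading order]\label{thm:ergodic}
Let $n\ge1$ and $K,A\ge2$, and let $L\ge3$ be odd, with $K\le L^2$ and $L\le K^2A$. There are $\delta_0,T_0>0$, depending on these parameters, such that the following holds for all $\delta\le\delta_0$ and $T\ge T_0\log(1/\delta)$. For some $\gamma$, the regret of \Alg\ in the product of $n$ walkers and $n$ dice satisfies
\[
\kR(T)\ \ge\ \frac cm\,\sqrt{\sum\nolimits_iD_i}\ \sum\nolimits_j\sqrt{\Gamma_jT\Lambda},
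\]
both with probability at least $0.9$ and in expectation. Here $m=2n$, and $c>0$ is an absolute constant.
\end{theorem}

The right-hand side has order $LK\sqrt{mAT\Lambda}$. For $n=1$, $K=2$ and $A=L^5$, it exceeds \eqref{eq:claim} by a factor of order $L$ at every large horizon. For fixed $L$, $K$ and $A$ it grows as $\sqrt m$, although rewards are averaged over the factors.

\paragraph{Regret Upper Bound.}
Up to logarithms, and a polynomial factor in the additive term, the two examples are the worst possible.

\begin{theorem}[Regret of \Alg]\label{thm:upper}
In any communicating FMDP and for all $T\ge3$,
\[
\EE[\kR(T)]\le\tO\Big(\sigma\sum_j\sqrt{\Gamma_jT}+Dm\sum_iS_i|\cX[Z_i]|\Big)+\delta'T
\]
with $\sigma=\sqrt{1+\spn(h^\star)}$. In a Cartesian product, the same holds with $\sigma=\frac1m\sqrt{\sum_iD_i}$.
\end{theorem}

Take $\delta=1/T$. Theorem~\ref{thm:ergodic} shows that the first term is tight for products. In $M^\rho$ the bound is $\tO(\sqrt T+D)$, which Theorem~\ref{thm:linear} matches at $T\asymp D$.

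\paragraph{Restoring Locality.}
It suffices to remove from the box the kernels with implausible marginals. Let
\[
\cB^\circ(x)=\big\{q\in\cB(x):\ \text{the $i$-th marginal of $q$ lies in }\cC_i(x[Z_i])\text{ for all }i\big\}.
\]
Then $\cP(x)\subseteq\cB^\circ(x)\subseteq\cB(x)$. For any structure, maximizing over $\cB^\circ(x)$ is a linear program in $|\cS|$ variables.

\begin{theorem}[Regret with marginal constraints]\label{thm:repair}
With $\cB^\circ$ in place of $\cB$, Theorem~\ref{thm:upper} still holds. Moreover, in any Cartesian product, communicating or not,
\[
\EE[\kR(T)]\le\tO\Big(\frac1m\sum_i\sqrt{D_i\Gamma_iT}+\frac1m\sum_iD_i\Big(S_i^2A_i+\sum_jS_jA_j\Big)\Big)+\delta'T .
\]
\end{theorem}

\begin{remark}
One could instead maximize exactly over $\cP(x)$. In a Cartesian product this gives the same iterates as $\cB^\circ(x)$, so our lower bounds do not apply to that idealized algorithm. For general intervals and functions $u$, however, the maximization is NP-hard, even with $m=2$ and $u$ given as a table. Take $\cS_1=\cS_2=[d]\times\{\pm1\}$, all intervals equal to $[0,1/d]$, and $u((i,a),(j,b))=abH_{ij}$. The maximum is $d^{-2}\max_{y,z\in\{\pm1\}^d}y^\top Hz$, which is NP-hard to compute \citep{alon}.
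\end{remark}

\section{CONCLUSIONS}
We showed that \Alg\ is not local in Cartesian products. Its worst-case regret contains the global diameter, and its leading term couples the diameter of each base MDP with the size of every other. Both effects come from planning over the entrywise hull of the confidence set, and both disappear once the marginals are constrained. We leave open whether the unmodified algorithm can have regret exponential in $m$ when the base MDPs are aperiodic and their nonzero transition probabilities are at least inverse-polynomial in $m$.

\appendix

\section{CONCENTRATION AND SUPPORTING LEMMAS}\label{app:lemmas}

This appendix treats $M^0$ and the products of Theorem~\ref{thm:ergodic} together. In both, transitions do not depend on actions, each base chain is irreducible, and each row is uniform on at least two states. Rewards are deterministic, and free rewards lie in $[1/8,3/4]$. The only action of a base MDP counts as free.

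In Appendices~\ref{app:lemmas}--\ref{app:ergodic} we multiply rewards and value functions by $m$, so that rewards add over factors. Let $P$ be the joint kernel. In each example we will give a constant $g$ and a function $h$ such that the total free reward in state $s$ is $g+h(s)-Ph(s)$. Then $g^\star=g/m$, and
\begin{equation}\label{eq:regret}
m\,\kR(T)=\gamma\cdot(\text{number of paid actions up to time }T)-\sum_{t\le T}(h-Ph)(s_t).
\end{equation}
The last sum is a martingale with increments $h(s_{t+1})-Ph(s_t)$, up to an error of at most $\spn(h)$.

\paragraph{Conventions.}
Fix the dynamics and the free rewards. We take $\delta\le\delta_0$ and $\gamma\le\xi/2$, where $\delta_0$ and $\xi$ are small enough for these fixed data. The notation $o(1)$ denotes a quantity that tends to $0$ with $\xi$, uniformly in $\delta$, $\gamma$, $T$ and the episode.

For real $N\ge2$, direct differentiation shows that $\beta_N$ increases and $\beta_N/N$ decreases. So $\zeta$ decreases with the count, and at most halves in one episode when $N\ge2$. For small $\delta_0$ we also have $\zeta/2\le\zeta^r\le\zeta$ and, with an absolute constant $C$,
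\begin{equation}\label{eq:beta}
\log\frac{\log(eN)}\delta\le N\zeta\le C\log\frac{\log(eN)}\delta .
\end{equation}
In particular, $\zeta\asymp\Lambda/N$ for $\sqrt T\le N\le T$.

By linear programming duality, a nonempty box with bounds $P^\pm$ satisfies
\begin{equation}\label{eq:dual}
\max_{q\in\cB}qu=\min_{\nu\in\mathbb R}\Phi(\nu),\qquad
\Phi(\nu)=\nu+\sum_yP^+(y)(u(y)-\nu)^+-\sum_yP^-(y)(\nu-u(y))^+ .
\end{equation}
The function $\Phi$ is convex. Away from its kinks, its slope is $1-\sum_{u(y)>\nu}P^+(y)-\sum_{u(y)<\nu}P^-(y)$.

\begin{lemma}[Confidence sets]\label{lem:intervals}
With probability at least $0.99$, the following holds for every row and every count. Let $p$ be the common value of the nonzero entries of the row, and let $w=\sqrt{2p(1-p)\zeta}$.
\begin{enumerate}
\item[(a)] The confidence set contains every distribution within sup-distance $\min\{\zeta/12,p/8\}$ of the true row.
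\item[(b)] Suppose $\zeta\le\xi$. For $y$ in the support, $P_i^\pm(y)=\hat p(y)\pm(1+o(1))w$, and both $P_i^+(y)-p$ and $p-P_i^-(y)$ lie in $[w/10,2w]$. For $y$ outside the support, $P_i^-(y)=0$ and $2\zeta\le P_i^+(y)\le3\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate the transitions of each row from its own i.i.d.\ sequence. We first show that, for all rows, all $y$ in the support and all $N\ge2$,
\begin{equation}\label{eq:margin}
|\hat p(y)-p|\le\sqrt{3/4}\,w+\zeta/4 .
\end{equation}
For $j\ge1$, let $z_j=\frac34\log(j(j+1)/\delta_i)$. If $1.12^j\le N<1.12^{j+1}$, then $\frac34\beta_N(\delta_i)\ge1.12z_j$. A violation of \eqref{eq:margin} in this range therefore gives
\[
N|\hat p(y)-p|\ge\sqrt{2p(1-p)1.12^{j+1}z_j}+z_j/3 .
\]
By the maximal form of Bernstein's inequality, this has probability at most $2e^{-z_j}$. The sum over $j$ is at most $6\delta_i^{3/4}$. A union bound over the finitely many entries proves \eqref{eq:margin} with probability $0.99$, for small $\delta_0$.

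(a) Let $q$ be within the stated distance. On the support, $q(y)(1-q(y))\ge\frac34p(1-p)$, because $p\le1/2$. So \eqref{eq:margin} and the triangle inequality give \eqref{eq:interval}. Off the support, $\hat p(y)=0$ and $q(y)\le\zeta/12$, so \eqref{eq:interval} holds there too.

(b) On the support, $\hat p(y)$ and all solutions of \eqref{eq:interval} equal $p+o(1)$. The endpoints of the interval are thus $\hat p(y)\pm(1+o(1))w$. Off the support the interval is $[0,(\kappa+o(1))\zeta]$, where $\kappa=\sqrt{2\kappa}+1/3\approx2.62$.

Each endpoint is attained by a distribution in the confidence set. To see this, start from $\hat p$, move the entry $y$ to the endpoint, and compensate evenly on the other support entries. If $y$ is in a support of size two, this is feasible by the symmetry $q\mapsto1-q$ of \eqref{eq:interval}. In all other cases, each compensating entry moves by at most $(\frac12+o(1))w$. The range $[w/10,2w]$ now follows from \eqref{eq:margin}, since $\sqrt{3/4}<0.87$.
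\end{proof}

\begin{lemma}[Burn-in]\label{lem:burnin}
There is a constant $C_1$, depending on $\xi$ but not on $\delta$ or $\gamma$, with the following property. Let $t_0=C_1\log(1/\delta)$. On the event of Lemma~\ref{lem:intervals}, and outside a further event of probability $0.01$, every episode with $t_k\ge t_0$ has $m/\sqrt{t_k}\le\xi$ and has $\zeta\le\xi$ for all rows.
\end{lemma}

\begin{proof}
Fix a state of a base MDP $M_i$, with free reward $r$. Call an action at this state \emph{fresh} if its row has $\zeta>\xi$, and \emph{stale} if $\zeta\le(\xi/36)^2$.

By Lemma~\ref{lem:intervals}(b), the confidence set of a stale action lies within sup-distance $\xi/12$ of the true row. All actions have the same true row, so by part (a) this set is contained in that of any fresh action. Replacing a stale action by a fresh one therefore enlarges the box. It also raises the optimistic reward, from at most $r+\frac73(\xi/36)^2$ to at least $r-\gamma+\frac76\xi\ge r+\frac23\xi$. Hence no stale action is played at this state in an episode that starts with a fresh one.

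By \eqref{eq:beta}, an action is stale once it has $N_1=C_2\log(1/\delta)$ samples, where $C_2$ depends only on $\xi$. An action that is fresh at time $t_k$ was fresh at all earlier times. In that case all counts at this state are at most $2N_1$, so the state has been visited at most $2A_iN_1$ times.

The base chains are irreducible and independent of the actions. By Markov's inequality, for large $C_1$, every state of every base MDP is visited more often than this before time $t_0$, with probability $0.99$. Enlarging $C_1$ gives $m/\sqrt{t_0}\le\xi$.
\end{proof}

Consider an episode with $t_k\ge t_0$, and let $u$ be the vector returned by \EVI. Put $v=u-h$ and $\theta=\max(\mathcal Lu-u)-g$. Let $b(s,a)\ge0$ be the total reward bonus, and let $\mathrm{cost}(a)$ be $\gamma$ times the number of paid components of $a$. The definition of $\mathcal L$ gives, for all $s$, $a$ and $q\in\cB(s,a)$,
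\begin{equation}\label{eq:bellman}
b(s,a)-\mathrm{cost}(a)+qh-Ph(s)+qv-v(s)\le\theta .
\end{equation}
By the stopping rule, the left-hand side is at least $\theta-m/\sqrt{t_k}$ for the chosen action and the maximizing $q$.

\begin{lemma}[Optimistic values]\label{lem:values}
On the events above, $0\le\theta=o(1)$, and $v$ varies by $o(1)$ on each recurrent class of $P$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:intervals}(b), all $q\in\cB(s,a)$ are within $o(1)$ of $P(\cdot|s)$. Also $b=o(1)$. The lower bound on the left-hand side of \eqref{eq:bellman}, at a state maximizing $v$, gives $\theta\le o(1)$.

Taking the free action and $q=P(\cdot|s)$ in \eqref{eq:bellman} gives $Pv-v\le\theta$. Averaging under a stationary distribution shows $\theta\ge0$. By optional stopping, $v(s')-v(s)$ is at most $\theta$ times the expected hitting time of $s'$ from $s$. Within a recurrent class, this hitting time is a constant.
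\end{proof}

Finally, in both examples the chain starts in a recurrent class $\mathcal R$ whose stationary distribution is uniform. Let $N_t(s)$ be the number of visits to $s$ up to time $t$. The Poisson equation writes $N_t(s)-t/|\mathcal R|$ as a martingale with bounded increments plus a bounded term. By Kolmogorov's inequality, with probability $0.99$,
\begin{equation}\label{eq:visits}
\max_{s\in\mathcal R}\ \max_{t\le T}\ \big|N_t(s)-t/|\mathcal R|\big|\le C_3\sqrt T,
\end{equation}
where $C_3$ depends only on the dynamics. In the next two appendices we work on the intersection of these three events, which has probability at least $0.97$.

\section{REGRET ANALYSIS: LINEAR REGRET (THEOREM \ref{thm:linear})}

\paragraph{Diameters.}
A clock needs at most two steps in expectation to land in a given phase, and each landing hits a given state with probability $1/4$. So $D_1,D_2\le8$, while $D_3=2$.

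Let $\rho>0$. Changing the relative phase of the clocks takes expected time $1/\rho$, so $D\ge1/\rho$. A given pair of phases is reached in expected time $O(1/\rho)$ and has mean return time $4$. Each visit to it hits a given joint state with probability $1/32$. So $D=O(1/\rho)$.

\paragraph{Setup.}
On a clock, let $h_0$ equal $0$ in phase $0$, $3/8$ at the prize, and $-1/8$ elsewhere. Let $h(s)=h_0(s[1])+h_0(s[2])$ and $g=3/4$. Since $h_0$ has mean zero in each phase, $Ph=0$. Hence \eqref{eq:regret} holds for every $\rho$.

Assume $\rho=0$ until the last paragraph. There are two recurrent classes of $64$ states: $\Sout$, where the phases differ, and $\Sin$, where they agree. The process stays in $\Sout$. Consider an episode with $t_k\ge t_0$. By Lemma~\ref{lem:values}, after adding a constant to $u$,
\[
v=o(1)\ \text{ on }\Sout,\qquad v=V+o(1)\ \text{ on }\Sin,
\]
for some number $V$ that depends on the episode. We claim that
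\begin{equation}\label{eq:V}
V^+\zeta=o(1)\qquad\text{for every row of either clock.}
\end{equation}
Indeed, take $(s,a)$ with $s\in\Sout$ that uses this row. By Lemma~\ref{lem:intervals}(b), the confidence set of the row has a member that keeps the phase with probability at least $2\zeta$. Its product with the true rows of the other factors is a kernel $q\in\cB(s,a)$ with $q(\Sin)\ge2\zeta$. Then \eqref{eq:bellman} gives $Vq(\Sin)\le\theta+2\gamma+o(1)$, which proves \eqref{eq:V}.

For a row of the coin, let $\lambda$ be the common length of its two intervals. Summing over the coin states $d$, and using Lemma~\ref{lem:intervals}(b),
\begin{equation}\label{eq:lambda}
\sum_dP_3^\pm(d)=1\pm\lambda,\qquad\lambda=(1+o(1))\sqrt{2\zeta}.
\end{equation}

\paragraph{Step 1: The paid rows of the coin stay uncertain.}
Fix $s\in\Sout$ and an action of $M_1$, and let $\lambda$ belong to the paid coin row at $s$. We show that paying the coin is strictly worse than not paying if $\lambda\le7\gamma$.

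Write a next state as $(z,d)$, where $z$ is the pair of clock states. Let $R^\pm(z)$ be the products of the bounds for the two clocks. Let $\zeta_1,\zeta_2$ and $w_1,w_2$ be the quantities of Lemma~\ref{lem:intervals} for their rows. There are $16$ possible values of $z$. Four contain a prize and have $u=\frac38+o(1)$. The other twelve have $u=-\frac18+o(1)$. For these $16$ values, Lemma~\ref{lem:intervals}(b) gives
\[
R^\pm(z)=\hat R(z)\pm\big(\tfrac14+o(1)\big)(w_1+w_2),
\]
where the empirical product $\hat R$ sums to $1$. The impossible values of $z$ have $R^-=0$, and their total $R^+$ is $O(\zeta_1+\zeta_2)$.

Let $\cB_0$ be the box with bounds $R^\pm(z)/2$, and let $\Phi_0$ be its dual function \eqref{eq:dual}. This box is contained in the box of the free coin action. Let $J$ be the smallest interval containing the values of $u$ at possible successors without a prize. To the left of $J$, the slope of $\Phi_0$ is at most $0$, because the upper bounds of the possible successors sum to at least $1$. Just to the right of $J$, the slope is at least
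\[
(12-4-o(1))\cdot\tfrac14(w_1+w_2)-O(\zeta_1+\zeta_2)>0,
\]
since $w_i\asymp\sqrt{\zeta_i}$. Hence $\Phi_0$ has a minimizer $\nu\in J$, and $\nu=-\frac18+o(1)$.

Let $\Phi$ be the dual function of the paid action. By \eqref{eq:dual}, paying raises the inner maximum by at most
\[
\Phi(\nu)-\Phi_0(\nu)=\sum_{z,d}R^+(z)\big(P_3^+(d)-\tfrac12\big)(u(z,d)-\nu)^++\sum_{z,d}R^-(z)\big(\tfrac12-P_3^-(d)\big)(\nu-u(z,d))^+ .
\]
In each sum the coin factors are nonnegative and add up to $\lambda$ over $d$. The terms fall into three groups.
\begin{itemize}
\item The four prize values of $z$ contribute $(\frac14\cdot\frac12+o(1))\lambda$.
\item The other twelve possible values contribute $o(1)\lambda$.
\item The impossible values contribute at most $O(\zeta_1+\zeta_2)(V^++2)\lambda$, which is $o(1)\lambda$ by \eqref{eq:V}.
\end{itemize}
The reward bonus of the paid row is at most $7\zeta/3=o(1)\lambda$. So the total benefit of paying is at most $(\frac18+o(1))\lambda$, against a cost of $\gamma$.

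We now fix $\xi$. We take it so small that this benefit is below $\lambda/7$, that the factor $1+o(1)$ in \eqref{eq:lambda} lies in $[0.99,1.01]$, and that the other $o(1)$ terms in the setup are at most $1$ in absolute value. Then a paid coin row is not played in any episode with $t_k\ge t_0$ in which $\sqrt{2\zeta}\le6.9\gamma$.

This choice determines $C_1$. The first episode with $t_k\ge t_0$ starts by time $2t_0+16\le3t_0$. At that time every row has $\zeta\ge1/(3C_1)$, by \eqref{eq:beta}. Fix $\gamma\le\xi/2$ such that $7\gamma\le\sqrt{2/(3C_1)}$. Since $\zeta$ at most halves in an episode, both paid coin rows satisfy
\begin{equation}\label{eq:frozen}
\lambda\ge0.99\cdot\frac{6.9\gamma}{\sqrt2}\ge4.8\gamma\qquad\text{in every episode with }t_k\ge t_0 .
\end{equation}

\paragraph{Step 2: The optimistic gain stays too high.}
We define a plausible chain on $\Sin$. When both phases are $1$, use the free action and the true kernel. When both are $0$, pay the coin only, and for the $16$ possible values of $z$ set
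\[
q(z,d)=\frac1{16}\times\begin{cases}P_3^+(d)&\text{if $z$ contains a prize (7 values)},\\[2pt]
\frac89P_3^-(d)+\frac19P_3^+(d)&\text{otherwise (9 values)}.\end{cases}
\]
The total mass is $\frac7{16}(1+\lambda)+\frac9{16}(1-\frac79\lambda)=1$. The kernel lies in the box, because $R^-(z)\le\frac1{16}\le R^+(z)$.

On these successors, the function $h+\frac14$ vanishes when there is no prize, and its true mean is $\frac14$. Hence $qh-Ph(s)=\lambda/4$, which is at least $1.2\gamma$ by \eqref{eq:frozen}. Average \eqref{eq:bellman} under a stationary distribution of this chain. The terms in $v$ cancel, and each phase has weight $1/2$. We obtain
\begin{equation}\label{eq:theta}
\theta\ge\tfrac12(1.2\gamma-\gamma)=\gamma/10\qquad\text{in every episode with }t_k\ge t_0 .
\end{equation}

\paragraph{Step 3: The algorithm keeps paying.}
Let $\alpha\le1/300$ be a constant chosen below, and let $T/\log(1/\delta)$ be large. Suppose, for a contradiction, that at most $\alpha T$ paid actions are played up to time $T$. In this step, $C$ denotes constants that do not depend on $\alpha$.

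Consider an episode with $T/4\le t_k\le T$. Every state of a base MDP has frequency at least $1/8$. By \eqref{eq:visits}, every free row has at least $T/50$ samples, and so has $\zeta\le C\Lambda/T$. Every paid row of $M_1$ has at most $\alpha T$ samples, and so has $\zeta\ge\Lambda/(C\alpha T)$. By \eqref{eq:V},
\[
V^+\le C\alpha T/\Lambda .
\]

Suppose that the policy of this episode pays nowhere on $\Sout$. For $s\in\Sout$, Lemma~\ref{lem:intervals}(b) shows that the maximizing kernel satisfies $\|q-P(\cdot|s)\|_1\le C\sqrt{\Lambda/T}$ and $q(\Sin)\le C\Lambda/T$. The left-hand side of \eqref{eq:bellman} is then at most
\[
Pv(s)-v(s)+C\sqrt{\Lambda/T}+CV^+\Lambda/T .
\]
It is also at least $\theta-3/\sqrt{t_k}$. Averaging uniformly over $\Sout$ cancels $Pv-v$, and leaves
\[
\theta\le C\sqrt{\Lambda/T}+C\alpha .
\]
For $\alpha\le\gamma/(20C)$ and $T/\log(1/\delta)$ large, this contradicts \eqref{eq:theta}.

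So the policy of every such episode pays in at least one state of $\Sout$. These episodes cover $[2T/3,T]$, and there are $O(\log T)$ of them. By \eqref{eq:visits}, they contain at least $T/192-O(\sqrt T\log T)>\alpha T$ paid actions. This is the required contradiction.

\paragraph{Conclusion.}
For $\rho=0$, more than $\alpha T$ paid actions are played with probability at least $0.97$. For $\rho>0$, couple the run with the one in $M^0$. They agree unless $M_2$ fails to flip, which has probability at most $\rho T\le0.01$. The last sum in \eqref{eq:regret} has bounded mean, and is $O(\sqrt T)$ with probability $0.99$. Both claims of the theorem follow. \qed

\section{REGRET ANALYSIS: ERGODIC PRODUCTS (THEOREM \ref{thm:ergodic})}\label{app:ergodic}

In this appendix $c$, $c_1$ and $C$ are absolute constants. A walker has $D_i=(L^2-1)/4$ and $\Gamma_i=2L$. A die has $D_i=K$ and $\Gamma_i=K^2A$. Under the hypotheses of the theorem, it therefore suffices to prove a lower bound of order $LK\sqrt{nAT\Lambda}$.

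\paragraph{Fluctuations of the value.}
Since $L$ is odd, the joint chain is irreducible and aperiodic. Let $z_1,\dots,z_n$ be the positions of the walkers. We can take $g=n$ and
\[
h(s)=\sum_{i=1}^n\frac{\cos(2\pi z_i/L)}{4(1-\cos(2\pi/L))}.
\]
For $Y\sim P(\cdot|s)$, with independent uniform signs $\epsilon_i$,
\begin{equation}\label{eq:signs}
h(Y)-Ph(s)=\frac{\cot(\pi/L)}4\sum_{i=1}^n\epsilon_i\sin(2\pi z_i/L).
\end{equation}
Call $s$ \emph{steep} if $\sum_i\sin^2(2\pi z_i/L)\ge n/4$. This sum is at most $n$ and has average $n/2$, so at least a third of the walker configurations are steep.

The variable \eqref{eq:signs} is symmetric, so $\EE|h(Y)-\nu|$ is smallest at $\nu=Ph(s)$. Khintchine's inequality states that $\EE|\sum_i\epsilon_ia_i|\ge(\sum_ia_i^2/2)^{1/2}$ \citep{szarek}. Since $\cot(\pi/L)\ge L/6$, it gives $\EE|h(Y)-\nu|\ge L\sqrt n/68$ at steep states. By Lemma~\ref{lem:values}, for small $\xi$,
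\begin{equation}\label{eq:mad}
\EE|u(Y)-\nu|\ge L\sqrt n/70\qquad\text{for all steep $s$ and all }\nu\in\mathbb R .
\end{equation}
We also take $\xi$ so small that, for every $j$, $\prod_{i\ne j}P_i^-\ge\frac12\prod_{i\ne j}P_i$ entrywise.

\paragraph{Every die pays often.}
Let $\alpha\le1/30$ be a small absolute constant. Fix a die $j$ and a state $d$ of it. Suppose, for a contradiction, that this die pays in state $d$ at most $\alpha T/K$ times up to time $T$. Consider an episode with $T/4\le t_k\le T$.

By \eqref{eq:visits}, the free row at $d$ has at least $T/(5K)$ samples, so it has $\zeta\le CK\Lambda/T$. Some paid row at $d$, whose quantities we mark with a prime, has at most $2\alpha T/(KA)$ samples. So $\zeta'\ge cKA\Lambda/(\alpha T)$. For small $\alpha$ we get $w\le w'/40$. Lemma~\ref{lem:intervals}(b) then shows that each interval of the paid row extends that of the free row by at least $w'/20$ on both sides.

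Take a steep state in which die $j$ is at $d$. Compare a joint action that uses the free row with the one that uses the paid row instead. The true entries of the die equal $1/K$, so the two dual functions satisfy, for every $\nu$,
\[
\Phi_{\rm paid}(\nu)-\Phi_{\rm free}(\nu)\ge\frac{w'}{20}\sum_y\Big(\prod_{i\ne j}P_i^-(y_i)\Big)|u(y)-\nu|\ge\frac{Kw'}{40}\,\EE|u(Y)-\nu| .
\]
We have $Kw'=\sqrt{2(K-1)\zeta'}\ge\sqrt{K\zeta'}$. By \eqref{eq:dual} and \eqref{eq:mad}, the paid row raises the inner maximum by at least $c_1LK\sqrt{nA\Lambda/T}$. Its reward bonus is also no smaller. Choose
\[
\gamma=\tfrac12c_1LK\sqrt{nA\Lambda/T},
\]
which is at most $\xi/2$ when $T_0$ is large. Then die $j$ does not play its free action in any such state.

These states have stationary probability at least $1/(3K)$, and the episodes considered cover $[2T/3,T]$. By \eqref{eq:visits}, the die pays in state $d$ at least $T/(10K)$ times. This is a contradiction.

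\paragraph{Conclusion.}
Summing over $j$ and $d$, at least $n\alpha T$ paid actions are played. By \eqref{eq:regret}, they contribute at least $\gamma\alpha T/2\asymp LK\sqrt{nAT\Lambda}$ to the regret. By \eqref{eq:signs}, the martingale in \eqref{eq:regret} has mean zero and variance at most $nL^2T$. With probability $0.99$, the last sum in \eqref{eq:regret} thus changes the regret by $O(L\sqrt T+L^2)$. This is negligible when $\delta_0$ is small and $T_0$ is large. \qed

\section{REGRET ANALYSIS: UPPER BOUNDS (THEOREMS \ref{thm:upper} AND \ref{thm:repair})}

Rewards are again averaged over factors. The argument applies whenever the inner maximization is over a set between $\cP(x)$ and $\cB(x)$, so it covers both $\cB$ and $\cB^\circ$.

Let $\tau$ be the start of the first episode whose confidence sets miss the truth, capped at $T+1$. Sums over $t$ run over $t<\tau$, and $k$ denotes the episode containing $t$. Write $x_t=(s_t,a_t)$ and $P_t=P(\cdot|x_t)$, and let $\VV_t$ be the variance under $P_t$. For the row $x_t[Z_i]$, with count $N$ at time $t_k$, let $K_{i,t}$ be its support size and let $\zeta_{i,t}=\beta_T(\delta_i)/\max\{1,N\}$. Because counts at most double in an episode,
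\begin{equation}\label{eq:sums}
\sum_tK_{i,t}\zeta_{i,t}=\tO(\Gamma_i),\qquad\sum_t\zeta_{i,t}=\tO(|\cX[Z_i]|),\qquad\sum_t\sqrt{\zeta_{i,t}}=\tO(\sqrt{\Gamma_iT}).
\end{equation}

\begin{lemma}[Deviation in the box]\label{lem:box}
If $t<\tau$, $q\in\cB(x_t)$ and $\spn(u)\le D$, then
\[
(q-P_t)u=O\Big(\sum_i\sqrt{K_{i,t}\zeta_{i,t}\VV_t(u)}+Dm\sum_iS_i\zeta_{i,t}\Big).
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and let $W=m\sum_iS_i\zeta_i$. The claim is trivial if $W\ge1$, so assume $W<1$.

Two solutions $p,p'$ of \eqref{eq:interval} satisfy $|p'-p|\le\sqrt{2p\zeta}+\sqrt{2p'\zeta}+2\zeta/3$. Since $\sqrt{2p'\zeta}\le\sqrt{2p\zeta}+|p'-p|/2+\zeta$, this gives $|P_i^\pm-P_i|\le e_i:=6(\sqrt{P_i\zeta_i}+\zeta_i)$ entrywise. Consequently,
\[
|q(y)-P(y)|\le\prod_i(P_i+e_i)(y_i)-\prod_iP_i(y_i).
\]
Expand the right-hand side, multiply by $|u(y)-Pu|\le D$, and sum over $y$.

Let $E=\sum_i\sum_{y_i}e_i(y_i)\le12\sqrt W$. The terms with at least two factors $e_i$ contribute at most $D(\exp(E)-1-E)=O(DW)$. For $Y\sim P$, the term whose only such factor is $e_i$ contributes at most
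\[
6\sqrt{\zeta_i}\ \EE\bigg[\frac{|u(Y)-Pu|}{\sqrt{P_i(Y_i)}}\bigg]+6DS_i\zeta_i\le6\sqrt{K_i\zeta_i\VV(u)}+6DS_i\zeta_i,
\]
by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Total variance]\label{lem:variance}
If each $f_k$ is determined at time $t_k$ and $\spn(f_k)\le H$, then
\[
\EE\sum_t\VV_t(f_k)\le2H\,\EE\sum_t\big(f_k(s_t)-P_tf_k\big)^++H^2\bar K .
\]
\end{lemma}

\begin{proof}
Shift $f_k$ into $[0,H]$, and write
\[
\VV_t(f_k)=\big[P_tf_k^2-f_k(s_t)^2\big]+\big(f_k(s_t)-P_tf_k\big)\big(f_k(s_t)+P_tf_k\big).
\]
In expectation, $P_tf_k^2$ can be replaced by $f_k(s_{t+1})^2$. The bracket then telescopes within each episode.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $u_k$ be the vector returned by \EVI, let $g_k=\max(\mathcal Lu_k-u_k)$, and let $\varepsilon_k=\spn(\mathcal Lu_k-u_k)\le1/\sqrt{t_k}$. Since \EVI\ starts from $0$ and rewards lie in $[0,1]$, we have $g_k\le1$. Before time $\tau$, for all $(s,a)$,
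\[
\mu(s,a)+P(\cdot|s,a)u_k\le\mathcal Lu_k(s)\le u_k(s)+g_k .
\]
This implies $g^\star\le g_k$. By optional stopping along a fastest policy, it also implies $\spn(u_k)\le D$. Likewise $\spn(h^\star)\le D$. Define the nonnegative quantities
\[
b_t=\mathcal Lu_k(s_t)-\mu(x_t)-P_tu_k+\varepsilon_k,\qquad
\Delta_t=g^\star+h^\star(s_t)-\mu(x_t)-P_th^\star,
\]
and let $B=\EE\sum_tb_t$. Telescoping gives $\EE[\kR(T)]\le\EE\sum_t\Delta_t+\spn(h^\star)+\delta'T$.

Let $v_k=u_k-h^\star$, so that $\spn(v_k)\le2D$. From $u_k+g^\star\le\mathcal Lu_k+\varepsilon_k$ we get
\[
v_k(s_t)-P_tv_k\le b_t-\Delta_t .
\]
Summing this inequality, and using it in Lemma~\ref{lem:variance}, gives respectively
\begin{equation}\label{eq:self}
\EE\sum_t\Delta_t\le B+2D\bar K,\qquad\EE\sum_t\VV_t(v_k)\le4DB+4D^2\bar K .
\end{equation}
Since $h^\star(s_t)-P_th^\star\le1+\Delta_t$, Lemma~\ref{lem:variance} also gives
\begin{equation}\label{eq:varh}
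\EE\sum_t\VV_t(h^\star)\le2\sigma^2T+2D\,\EE\sum_t\Delta_t+D^2\bar K
\end{equation}
with $\sigma^2=1+\spn(h^\star)$.

In a Cartesian product, take $h^\star=\frac1m\sum_ih_i^\star$, where $h_i^\star$ is an optimal bias of $M_i$ and $\spn(h_i^\star)\le D_i\le D$. Then $\Delta_t$ is the average of the corresponding gaps $\Delta_{i,t}\ge0$ in the base MDPs. By independence, $\VV_t(h^\star)=m^{-2}\sum_i\VV_t(h_i^\star)$. Applying Lemma~\ref{lem:variance} to each $h_i^\star$ yields \eqref{eq:varh} with $\sigma^2=m^{-2}\sum_iD_i$.

In both cases $\sigma\ge1/m$, and \eqref{eq:self} and \eqref{eq:varh} give $\EE\sum_t\VV_t(u_k)=O(\sigma^2T+DB+D^2\bar K)$.

It remains to bound $B$. With $q_t$ the maximizing kernel, $b_t=(\tilde\mu-\mu)(x_t)+(q_t-P_t)u_k+\varepsilon_k$. The first term is $O(\frac1m\sum_i\sqrt{\zeta_{i,t}})$. Put $G=\sum_i\sqrt{\Gamma_i}$ and $F=m\sum_iS_i|\cX[Z_i]|$, so that $G^2\le F$. Lemma~\ref{lem:box}, \eqref{eq:sums} and Cauchy--Schwarz give
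\[
B\le\tO\Big(G\sqrt{\sigma^2T+DB+D^2\bar K}+DF\Big)+\EE\sum_t\varepsilon_k .
\]
Solving for $B$ and using \eqref{eq:self}, we obtain
\begin{equation}\label{eq:final}
\EE\sum_t\Delta_t\le\tO\big(\sigma G\sqrt T+D(F+\bar K)\big)+2\,\EE\sum_t\varepsilon_k .
\end{equation}
Finally, $\bar K=\tO(F)$. Also $1/t_k\le\zeta_{i,t}$ for every $i$, so $\sum_t1/\sqrt{t_k}=\tO(G\sqrt T/m)$ by \eqref{eq:sums}. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:repair}}

The first claim has just been proved. Consider a Cartesian product, and a function $u(y)=\frac1m\sum_iu^{(i)}(y_i)$. The value $qu$ depends only on the marginals of $q$. The marginals of a member of $\cB^\circ(x)$ are plausible, and every choice of plausible marginals occurs in $\cP(x)\subseteq\cB^\circ(x)$. Hence
\[
\max_{q\in\cB^\circ(x)}qu=\frac1m\sum_i\ \max_{q_i\in\cC_i(x[Z_i])}q_iu^{(i)} .
\]
The maximum over actions splits as well, as in \citet[Lemma~2]{talebi}. By induction, each iterate of \EVI\ is the average of the corresponding iterates in the base MDPs, and a greedy action is greedy in each of them. Spans add over disjoint coordinates. So the accuracies $\varepsilon_{i,k}$ reached in the base MDPs satisfy $\frac1m\sum_i\varepsilon_{i,k}\le1/\sqrt{t_k}$.

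The derivation of \eqref{eq:final} used two facts about the episodes: counts at most double within one, and there are at most $\bar K$ of them. It therefore applies to each $M_i$, viewed as an FMDP with a single factor, and gives
\[
\EE\sum_t\Delta_{i,t}\le\tO\Big(\sqrt{D_i\Gamma_iT}+D_i(S_i^2A_i+\bar K)\Big)+2\,\EE\sum_t\varepsilon_{i,k}.
\]
Average over $i$, and use $\spn(h^\star)\le\frac1m\sum_iD_i$, $\bar K=\tO(\sum_jS_jA_j)$ and $\sum_t1/\sqrt{t_k}=\tO(G\sqrt T/m)$. This gives the stated bound. \qed

\end{document}
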